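# Range Matching: Provably Learning Sound Intuition in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

**Search with a learned value function has reached expert level in poker. Its soundness theorems assume that the learned function is accurate, and they do not show that training a function approximator will make it so. We introduce range matching, a self-play rule that trains on the opponent ranges reconstructed by re-solving and uses no value targets. Suppose that the function class merely contains a counterfactual value function with error $\delta$. In any two-player zero-sum game, range matching with a no-regret learner then reaches exploitability $k_1\delta+\epsilon$. The constant $k_1$ depends only on the number of stages, and is 44 for hold'em. The cost is governed by the size of the game with its chance outcomes held fixed. The resulting agent has an exploitability upper bound that can be checked by sampling. Under the same hypothesis, training on random situations can need exponentially many examples, and self-play value regression can fail however small $\delta$ is.**

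Strong game-playing programs search a few moves ahead and rely on a learned estimate for the rest. DeepStack (1) made this design work with hidden information. It re-solves the game as play proceeds, and at its depth limit it asks a neural network what each private hand is worth. ReBeL (2) and Student of Games (3) extended the design to self-play training and to other games.

Moravčík et al. proved that DeepStack is hard to exploit provided its network has small error whenever it is consulted. Three obstacles separate training from that hypothesis. First, the network is fitted on average over one distribution of situations, whereas the search chooses its own queries in a space of more than a thousand dimensions. Second, the targets for early rounds are computed with another imperfect network. Third, as those authors point out, the targets are not unique, because different equilibria assign different values to the same hand.

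We ask whether the hypothesis can be moved from the trained network to the class it is chosen from. If an accurate value function can be represented, can self-play efficiently find an agent that is hard to exploit? We prove that it can, after a change in the training signal. We assume nothing about the coverage of ranges, and the class need not represent the targets that arise during training. To our knowledge this is the first such guarantee for search in imperfect information games.

## Range Matching

Consider a two-player zero-sum game with perfect recall and payoffs in $[-1,1]$. Depth limits cut it into $H$ stages, which in poker are the betting rounds. A player's *range* lists, for each hand, the probability that the player's own actions lead to the current public state. A *situation* consists of a public state $s$ at the start of a stage, a choice of re-solving player, that player's range $p$, and the opponent's range $q$.

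A *value function* maps a situation to a vector of opponent counterfactual values. It is *$\delta$-accurate* if, in every situation, it gives each hand's expected payoff against some equilibrium strategy to within $\delta$. We average exploitability over the two seats. Formal definitions are in the Supplementary Materials.

Our measure of game size is $B$, the number of histories that begin a stage, each weighted by its chance probability. In poker, $B$ counts betting sequences and ignores the cards. Heads-up limit hold'em has about $10^{14}$ decision points, but $B=1+7+63+567=638$. We write $N$ for the size of one lookahead.

**Continual re-solving.** The agent carries its own range $p$ and a vector $w$ of values promised to the opponent. At each stage it solves the gadget game of Burch et al. (4), in which each opponent hand may either take its promised value or play on. The network supplies values at the depth limit. Besides a strategy, re-solving produces a range $q'$, the probability with which each opponent hand plays on.

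**Auditing a prediction.** Suppose the network returns $w$ in a situation with ranges $p$ and $q$. If $w$ is correct, then $q$ is an optimal range with which to play on in the gadget game for $(p,w)$. An *audit* tests this. It re-solves that game, obtains $q'$, and moves the network's output in the direction
$$q'-q.$$
A hand that plays on more often than $q$ says has its value raised, and one that plays on less often has its value lowered. The audit consults the network at the next stage, and those predictions are audited in turn. A training episode follows one random chain of such re-solves.

**Margins.** An opponent can choose the line on which the network is least accurate, so adding up errors over lines would multiply $\delta$ by $B$. To prevent this, the search adds a small margin to every hand's predicted payoff. Errors within the margins are then weighted by the probability of reaching them, and these probabilities sum to at most one in each stage.

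**Sound learning.** The updates are passed to an online learner. In episode $t$ it commits to a value function $f_t$, and then receives a situation $\iota_t$ and a direction $d_t$ with $\|d_t\|_\infty\le1$. It has *regret* $R(T)$ against a class $\mathcal F$ if, on every such sequence,
$$\sum_{t=1}^T\langle f^*(\iota_t)-f_t(\iota_t),d_t\rangle\le R(T)\qquad\text{for all }f^*\in\mathcal F.$$
Let $M\ge1$ bound the $\ell_1$ norm of all outputs. True counterfactual values have norm at most 1.

**Theorem 1.** *Suppose $\mathcal F$ contains a $\delta$-accurate value function. Run $T$ episodes of range matching with $K$ iterations per re-solve, and keep the network from a uniformly random episode. Continual re-solving with this network has expected exploitability at most*
$$4(2^H-H-1)\,\delta+2^HB\left(\frac{R(T)}{T}+\rho\right),\qquad \rho=O\!\left(\frac{N^2M}{\sqrt K}\right).$$

For a linear class $\{\varphi(\cdot)\theta:\|\theta\|_2\le1\}$, online gradient ascent has $R(T)=M\sqrt T$ (5). For a finite class, exponential weights has $R(T)=M\sqrt{2T\ln|\mathcal F|}$ (6). The number of episodes therefore depends on the numbers of hands and public cards only through the class.

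If every stage can be continued in at least two ways, as in limit poker, then $2^H\le B+1$. For linear classes, exploitability $k_1\delta+\epsilon$ is then reached in time polynomial in $B$, $N$, $M$, $1/\epsilon$ and the cost of evaluating the features. Here $k_1=4(2^H-H-1)$.

The proof also gives a statement about deep networks that needs no regret bound. Let $f=\varphi(\cdot)\theta$ have a linear last layer, and suppose its current features admit a $\delta$-accurate last layer $\theta^*$. By Theorem 5 below, its exploitability is at most
$$k_1\delta+2^HB\left(\rho+\|\theta^*-\theta\|_2\,\big\|\mathbb E\,\varphi^\top(q'-q)\big\|_2\right).$$
So with adequate features, any network at which the expected update vanishes plays an approximate equilibrium.

**Relationship to earlier guarantees.** The soundness results in (1, 3, 7) take the accuracy of the value function as given. ReBeL has a training theorem, but for an idealized approximator that memorizes the latest target at every sampled belief state (2). The bound for Deep CFR depends on the regression error at every iteration (8). Standard analyses of fitted value iteration need coverage, and a class that is nearly closed under backups (9). Theorem 1 asks the class to represent one function, which is fixed by the game.

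We take from (2) the view of counterfactual values as supergradients and the sampling of a random solver iteration. Recursive training on the search's own queries appears in (3), which also justifies the use of averaged self-play values as promises.

**Relationship to learning from decisions.** The direction $q'-q$ is an approximate negative subgradient of a Fenchel–Young loss (10). Such losses have recently been used to fit advantage functions (11). Updates that compare a predicted decision with a demonstrated one appear in the structured perceptron (12), inverse optimization (13) and apprenticeship learning (14). They can succeed where fitting one of many correct answers fails (15). No-regret training on one's own queries is the idea of DAgger (16), and approximate subgradients are passed between stages in (17). Our setting has no demonstrator. The labels come from the network being trained, both players' errors enter each label, and the result must withstand a best response.

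## Range Networks

The factor $2^H$ arises because every situation needs a separate audit for each player. It disappears if we exchange the network's input and output. A *range network* maps $(s,p,w)$ to the range with which the opponent should play on. The search recovers counterfactual values from it by adjusting $w$ until the predicted range matches $q$. One solve then audits both players.

**Theorem 2.** *Suppose the class contains a $\delta$-accurate range function, and the learner has regret $R(T)$. After $T$ episodes, continual re-solving with the range network from a random episode has expected exploitability at most*
$$2H(H-1)\,\delta+HB\left(\frac{2R(T)}{T}+5\rho\right).$$

Unrolling gradient ascent on a $\delta$-accurate value function gives a $\delta$-accurate range function, up to an additive error that vanishes polynomially in the number of steps. For general circuits, Theorem 2 therefore needs only polynomially more capacity than Theorem 1. For linear classes the two hypotheses are different.

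## Evaluating Range Matching

### Exploitability

Local best response (18) could not exploit DeepStack. As noted in (1), this left open whether the agent was strong or the test was weak. Learned best responses (19) likewise give only lower bounds. Our proof yields an upper bound: measure how far each re-solve falls short of the promises it inherited.

**Theorem 3.** *For any network with bounded outputs, however it was trained, there is a random variable whose mean is at least the exploitability of the agent. One sample costs $O(H)$ re-solves, and the samples lie in an interval of length $O(BN^2M)$. For the networks of Theorems 1 and 2, the expected value of this mean is at most the bound in the corresponding theorem plus $B\rho$.*

Hoeffding's inequality turns polynomially many samples into a confidence bound that assumes nothing about the network's accuracy. One can therefore try several values of $\delta$ and keep the agent with the best bound. Earlier certificates (20) are explicit portions of the game tree. Ours stores no tree, and is closer in spirit to information relaxation bounds in stochastic control (21).

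### Other training methods

**Theorem 4.**

*(a) Random situations can be exponentially slow. For each $n\ge2$ there is a family of $2^{n+1}$ two-stage games, with $B=2$ and at most $n$ hands, with the following property. Suppose an agent's first move depends on the second stage only through the counterfactual values of $T$ situations chosen in advance. On a random game of the family, its expected exploitability is at least $\big(1-(T+1)e^{-n/32}\big)/(64n)$.*

*(b) Value regression can fail. For each $\delta\in(0,1/3]$ there is a three-stage game with at most two hands, and a one-parameter affine class containing a $\delta$-accurate value function, with the following property. Self-play regression with exploration, exact lookahead and unlimited data has a unique fixed point, and its exploitability is $1/8$. This holds for both the squared loss and the Huber loss.*

*(c) Dependence on $B$ is necessary. There are games and classes with $\delta=0$ and $|\mathcal F|=B+1$ on which any agent that inspects at most $B/4$ public states, in training and play combined, has expected exploitability at least $1/4$.*

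On the games in (a), range matching over the family's exact value functions reaches exploitability $c/n$ in $O(n^3)$ episodes, for any fixed $c>0$. On the game in (b), its bound tends to $16\delta$.

Part (a) gives one explanation for the failure of random beliefs observed in (2), and uses a hidden direction as in (22). Failures of value regression have a long history (23). The one in (b) comes from the discontinuity of counterfactual values. Part (c) is the usual hidden-leaf argument (24).

## Discussion

The set of correct counterfactual value vectors can jump under an arbitrarily small change in a later stage. Regression treats the jump as an error and may damage the network in trying to fit it. Search does not need any particular vector. It needs values that can be promised and kept, and the gadget game tests exactly that property.

The results have limits. In no-limit poker with every bet size allowed, $B$ is enormous, so the theorems are useful only for a restricted betting tree. The hands in a public state must be enumerable, as in DeepStack. We do not prove a regret bound for gradient training of deep networks, and we report no experiments. We also do not know whether a polynomial-time method for linear value networks can match the $O(H^2\delta)$ error of Theorem 2.

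## References and Notes

1. M. Moravčík et al., DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science* **356** (2017).
2. N. Brown, A. Bakhtin, A. Lerer, Q. Gong, Combining deep reinforcement learning and search for imperfect-information games. *NeurIPS* (2020).
3. M. Schmid et al., Student of Games. *Sci. Adv.* **9** (2023).
4. N. Burch, M. Johanson, M. Bowling, Solving imperfect information games using decomposition. *AAAI* (2014). The gadget is related to the dual game of B. De Meyer, *Math. Oper. Res.* **21** (1996).
5. M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent. *ICML* (2003). We use the standard fixed-step form: if gradients have norm at most $L$, then $K$ projected steps have regret at most $DL\sqrt K$ against all feasible points within distance $D$ of the start.
6. N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games* (2006), Theorem 2.2.
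7. V. Kovařík et al., Value functions for depth-limited solving in zero-sum imperfect-information games. arXiv:1906.06412.
8. N. Brown, A. Lerer, S. Gross, T. Sandholm, Deep counterfactual regret minimization. *ICML* (2019).
9. R. Munos, C. Szepesvári, Finite-time bounds for fitted value iteration. *JMLR* **9** (2008).
10. M. Blondel, A. Martins, V. Niculae, Learning with Fenchel–Young losses. *JMLR* **21** (2020).
11. A. Maggiar, Learning advantage function surrogates via convex conjugate matching. arXiv:2611.20199.
12. M. Collins, Discriminative training methods for hidden Markov models. *EMNLP* (2002).
13. A. Bärmann, S. Pokutta, O. Schneider, Emulating the expert: Inverse optimization through online learning. *ICML* (2017).
14. U. Syed, R. Schapire, A game-theoretic approach to apprenticeship learning. *NIPS* (2007).
15. N. Joshi et al., Learning to answer from correct demonstrations. arXiv:2510.15464.
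16. S. Ross, G. Gordon, J. A. Bagnell, A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS* (2011).
17. G. Lan, Z. Zhou, Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324.
18. V. Lisý, M. Bowling, Equilibrium approximation quality of current no-limit poker bots. arXiv:1612.07547.
19. F. Timbers et al., Approximate exploitability: Learning a best response in large games. arXiv:2004.09677.
20. B. H. Zhang, T. Sandholm, Small Nash equilibrium certificates in very large games, arXiv:2006.16387; Finding and certifying (near-)optimal strategies in black-box extensive-form games, arXiv:2009.07384.
21. D. Brown, J. Smith, P. Sun, Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* **58** (2010).
22. A. Nemirovski, On parallel complexity of nonsmooth convex optimization. *J. Complexity* **10** (1994).
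23. J. Tsitsiklis, B. Van Roy, Feature-based methods for large scale dynamic programming. *Mach. Learn.* **22** (1996).
24. M. Kearns, Y. Mansour, A. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* **49** (2002).

---

# Supplementary Materials

## Games, Stages and Values

The game is finite and has $H\ge2$ stages. It may end during any of them. Actions and chance events may be public or private. At the start of a stage both players know the public state $s$, which determines all earlier public states. A player's *hand* at $s$ is everything that player has observed and done. Stage 1 has a single public state $s_1$, and no player acts before it.

Let $\pi_c(\eta)$ be the product of the chance probabilities along history $\eta$. Define
$$\omega(s)=\sum_{\eta\in s}\pi_c(\eta),\qquad B=\sum_s\omega(s),\qquad \mathsf S[\,\cdot\,]=\sum_{s'}\frac{\omega(s')}{\omega(s)}\,[\,\cdot\,].$$
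The last sum is over the successors $s'$ of $s$ in the next stage, and is empty in stage $H$. Note that $\omega(s_1)=1$. In poker, $\omega(s)$ is the probability of the board, and $\mathsf S$ sums over betting lines and averages over the next public cards.

Let $N$ bound both $\mathsf S[1]$ and each player's number of action sequences in a stage, summed over hands and including one empty sequence per hand. We assume that we can draw $s$ with probability $\omega(s)/B$, draw a successor with probability proportional to $\omega(s')$, and compute the one-stage quantities $\mathsf S[1]$, $A$ and $m$ in time polynomial in $N$.

**Plans.** Fix $s$ and a re-solving player $i$. All payoffs are the opponent's, and $\dagger$ marks an object with the two roles exchanged. Ranges are arbitrary vectors with entries in $[0,1]$.

A *plan* $x$ is a sequence-form strategy for the current stage, and its entries at the empty sequences form a range $x_s$. Let $X(p)$ be the set of the re-solver's plans with $x_s=p$. Define $Y(q)$ likewise for the opponent, and let $Y=\bigcup_qY(q)$. These sets are polytopes in $[0,1]^N$. The ranges $x_{s'}$ and $y_{s'}$ at a successor are read off from the entries of $x$ and $y$.

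Give each history the weight $\pi_c(\eta)/\omega(s)$. Let $A(x,y)$ be the weighted payoff from the histories that end in this stage. It is bilinear. Define the *mass*
$$\mu_s(p,q)=\sum_{\eta\in s}\frac{\pi_c(\eta)}{\omega(s)}\,p_\eta q_\eta=\langle m,q\rangle,$$
where $p_\eta$ and $q_\eta$ are the entries for the hands held at $\eta$. The vector $m=m_s(p)$ is nonnegative and has $\|m\|_1\le1$. Probability is conserved except when the game ends, so
$$\mathsf S\,\mu_{s'}(x_{s'},y_{s'})\le\mu_s(x_s,y_s).\tag{1}$$

**Values.** Let $\sigma$ be a strategy of the re-solver from $s$ to the end of the game. Let $z_j(\sigma)$ be the best-response payoff of opponent hand $j$, summed over that hand's histories in $s$ with weights $p_\eta\pi_c(\eta)/\omega(s)$. Then $|z_j(\sigma)|\le m_j$. The value of the situation is
$$V_s(p,q)=\min_\sigma\langle z(\sigma),q\rangle.$$
This is concave in $q$. The minimax theorem gives $V_s(p,q)=-V_s^\dagger(q,p)$, so it is also convex in $p$. Hence
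$$\Phi(x,y)=A(x,y)+\mathsf S\,V_{s'}(x_{s'},y_{s'})$$
is convex in $x$ and concave in $y$.

**Lemma 1.** *For $x\in X(p)$ and $y\in Y(q)$,*
$$\min_{x^\circ\in X(p)}\Phi(x^\circ,y)\le V_s(p,q)\le\max_{y^\circ\in Y(q)}\Phi(x,y^\circ).$$

**Proof.** Forcing the re-solver to use $x$ in this stage cannot lower the opponent's value. By the minimax theorem, the opponent may announce its strategy first in the resulting game. Once $y^\circ$ is announced, the successors are separate games with values $V_{s'}(x_{s'},y^\circ_{s'})$. This proves the second inequality. The first follows by exchanging roles. ∎

Define
$$U_s(p,w)=\max_{q^\circ}\big[V_s(p,q^\circ)-\langle w,q^\circ\rangle\big]=\min_\sigma\sum_j\big(z_j(\sigma)-w_j\big)^+,\tag{2}$$
$$e_s(p,q,w)=U_s(p,w)+\langle w,q\rangle-V_s(p,q).$$
The equality in (2) is the minimax theorem. The function $U_s$ is the underestimation error of (1, Supplementary Materials), and it is jointly convex in $(p,w)$. The *loss* $e_s$ is the least number such that
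$$V_s(p,q^\circ)\le V_s(p,q)+\langle w,q^\circ-q\rangle+e_s(p,q,w)\quad\text{for all }q^\circ.\tag{3}$$
As a function of $w$, it is convex and 1-Lipschitz in $\ell_1$.

A value function $f^*$ is *$\delta$-accurate* if every situation $(i,s,p,q)$ after stage 1 has an optimal $\sigma$ with $|f^*_j-z_j(\sigma)|\le\delta m_j$ for all $j$. We have $V_s(p,q^\circ)\le\langle z(\sigma),q^\circ\rangle$, with equality at $q^\circ=q$. It follows that
$$V_s(p,q^\circ)-V_s(p,q)\le\langle f^*,q^\circ-q\rangle+\delta\mu_s(p,q^\circ)+\delta\mu_s(p,q).\tag{4}$$
This is the only consequence of accuracy that we use.

## Implementation Details

The search uses an *evaluator* $\hat f$, which maps situations to vectors, and margins $\zeta_1,\dots,\zeta_H\ge0$. Write $Z_h=\zeta_h+\dots+\zeta_H$. For a value network $f$, we set
$$\zeta_h=4\delta(2^{H-h}-1),\qquad \hat f=f+(\zeta_h+\delta)\,m\quad\text{in stage }h.\tag{5}$$
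Then $Z_1=k_1\delta$ and $\zeta_{h-1}=2\zeta_h+4\delta$. Exploitability averaged over seats is at most 1, so we assume $Z_1\le1$ throughout.

### Re-solving

A re-solve at $(i,s,p,w)$ produces plans $x^k\in X(p)$ and $y^k\in Y$ for $k=1,\dots,K$. Put
$$w^k_{s'}=\hat f(i,s',x^k_{s'},y^k_{s'}),\qquad u^k_{s'}=\hat f(3-i,s',y^k_{s'},x^k_{s'}).$$
The opponent and the re-solver run projected gradient ascent on the linear payoffs
$$L_k(y)=A(x^k,y)+\mathsf S\langle w^k_{s'},y_{s'}\rangle-\langle w,y_s\rangle,\qquad L_k^\dagger(x)=-A(x,y^k)+\mathsf S\langle u^k_{s'},x_{s'}\rangle.$$
In each iteration they estimate $\mathsf S$ by one sampled successor, scaled by $\mathsf S[1]$. A bar denotes an average over $k$. The two regrets, measured with the exact payoffs, are
$$r=\max_{y\in Y}\overline{L_k(y)-L_k(y^k)},\qquad r^\dagger=\max_{x\in X(p)}\overline{L^\dagger_k(x)-L^\dagger_k(x^k)}.$$

The outputs are the plan $\bar x$, the range $q'=\bar y_s$, and the promises $\bar w_{s'}$. A promise is computed from the stored iterates when it is needed. Opponent hands optimize separately, so there is a vector $v$ with
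$$\langle v,q^\circ\rangle=\max_{y\in Y(q^\circ)}\big[A(\bar x,y)+\mathsf S\langle\bar w_{s'},y_{s'}\rangle\big]\quad\text{for all }q^\circ.\tag{6}$$
The *shortfall* of the re-solve is
$$\kappa=\sum_j(v_j-w_j)^+=\max_{y\in Y}\overline{L_k(y)}.$$
Let $\hat v$ and $\hat\kappa$ be the same quantities with the $\mathsf S$ term in (6) estimated from $K$ fresh draws of $(k,s')$.

Terminal payoffs contribute at most 1 to any coefficient of $L_k$ or $L_k^\dagger$. All evaluator outputs and all vectors $w$ used below have $\ell_1$ norm at most $M+3$. Every sampled coefficient is therefore at most $G=1+(N+1)(M+3)$ in absolute value. Set $\rho=4NG/\sqrt K$.

**Lemma 2.** $\mathbb E[r+r^\dagger]\le\rho$ *and* $\mathbb E\|\hat v-v\|_1\le\rho$.

**Proof.** The polytopes have diameter at most $\sqrt N$, and the gradients have norm at most $G\sqrt N$. Each player's average regret on the sampled payoffs is thus at most $NG/\sqrt K$.

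The sampling errors are martingale differences. Their inner products with the iterates have mean zero. Each coordinate of their average has variance at most $G^2/K$, so the average has expected $\ell_1$ norm at most $NG/\sqrt K$. This adds at most $NG/\sqrt K$ to each player's expected regret.

The same variance bound holds for the fresh draws. Different hands use disjoint coordinates of $y$, so $\|\hat v-v\|_1$ is at most the $\ell_1$ error of the estimated coefficients. ∎

### Play

The agent starts with the all-ones range and the promise $\bar w_{s_1}=-m$. At a state $s$ of stage $h$, holding range $p_s$ and promise $\bar w_s$, it re-solves with
$$w=\bar w_s+\zeta_h\,m_s(p_s).$$
It follows $\bar x$ during the stage. If play reaches $s'$, it continues with range $p_{s'}=\bar x_{s'}$ and promise $\bar w_{s'}$.

### Training

A *schedule* of length $h$ describes a chain of $h$ re-solves along a path $s_1,\dots,s_h$. It names a seat, for which the agent re-solves as in play for the first $j\ge1$ stages. It also names a player for each of the remaining $h-j$ stages, and these stages are audits.

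To audit player $i$ at $s$, choose an iteration of the previous re-solve uniformly at random. Let $p$ and $q$ be the ranges at $s$ of player $i$ and of the other player in that iteration. Then re-solve at $(i,s,p,\hat f(i,s,p,q))$.

There are $2^{h+1}-2$ schedules of length $h$, and all but two of them end in an audit. An episode first draws $s$ with probability $\omega(s)/B$. It then selects each schedule that ends in an audit at $s$ with probability $2^{-(H+1)}$. It runs the selected chain and gives the learner the last audited situation $\iota$ and the direction $d=q'-q$. If no schedule is selected, then $d=0$.

## Proof of Theorem 1

The proof has three parts. Lemma 3 bounds the error of one re-solve by the losses at its own queries. Lemma 4 bounds exploitability by the errors of the re-solves made in play. Lemma 5 bounds the loss at a query by the error of its audit, plus one term of the learner's regret. When these bounds are summed over all schedules, the errors of the audits cancel.

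For a re-solve in stage $h$, define
$$E=\overline{\mathsf S\,e_{s'}(x^k_{s'},y^k_{s'},w^k_{s'})},\qquad E^\dagger=\overline{\mathsf S\,e^\dagger_{s'}(y^k_{s'},x^k_{s'},u^k_{s'})},\qquad W=\mathsf S\,U_{s'}(\bar x_{s'},\bar w_{s'}).$$
Its *excess* is
$$\Gamma=r+r^\dagger+E+E^\dagger-\zeta_h\,\overline{\mathsf S\,\mu_{s'}(x^k_{s'},y^k_{s'})}.\tag{7}$$
The excess may be negative. By (1),
$$r+r^\dagger+E+E^\dagger\le\Gamma+\zeta_h\,\mu_s(p,q').\tag{8}$$
Lemmas 3 and 4 hold for any evaluator and any margins.

**Lemma 3.** *Every re-solve in stage $h$ satisfies*
$$U_s(p,w)\le\kappa+W\le V_s(p,q')-\langle w,q'\rangle+\zeta_h\,\mu_s(p,q')+\Gamma.$$

**Proof.** By (2), $V_{s'}(\bar x_{s'},y_{s'})\le\langle\bar w_{s'},y_{s'}\rangle+U_{s'}(\bar x_{s'},\bar w_{s'})$. Lemma 1 and (6) then give
$$V_s(p,q^\circ)\le\langle v,q^\circ\rangle+W\quad\text{for all }q^\circ.\tag{9}$$
Subtracting $\langle w,q^\circ\rangle$ and maximizing over $q^\circ$ proves the first inequality.

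For the second, let $\Psi=\overline{\Phi(x^k,y^k)-\langle w,y^k_s\rangle}$. Joint convexity of $U_{s'}$ and the definition of the loss give
$$W\le\overline{\mathsf S\,U_{s'}(x^k_{s'},w^k_{s'})}=E+\overline{\mathsf S\big[V_{s'}(x^k_{s'},y^k_{s'})-\langle w^k_{s'},y^k_{s'}\rangle\big]}.$$
Therefore
$$\overline{L_k(y^k)}+W\le\Psi+E.\tag{10}$$
Since $\kappa=r+\overline{L_k(y^k)}$, we have $\kappa+W\le\Psi+r+E$.

Now apply (3), with roles exchanged, at every successor. For any $x\in X(p)$ this yields
$$\Phi(x^k,y^k)-\Phi(x,y^k)\le L_k^\dagger(x)-L_k^\dagger(x^k)+\mathsf S\,e^\dagger_{s'}(y^k_{s'},x^k_{s'},u^k_{s'}).$$
Averaging over $k$ and using concavity in $y$, we get
$$\Psi\le\Phi(x,\bar y)-\langle w,q'\rangle+r^\dagger+E^\dagger.$$
By Lemma 1, some $x$ has $\Phi(x,\bar y)\le V_s(p,q')$. Inequality (8) completes the proof. ∎

Let $\kappa^i_s$ and $\Gamma^i_s$ be the shortfall and excess of the re-solve that the agent makes at $s$ when playing seat $i$. Define
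$$C=Z_1-1+\frac12\sum_{i=1}^2\sum_s\omega(s)\,\mathbb E\,\kappa^i_s.$$

**Lemma 4.** *The agent's exploitability is at most $C$, and*
$$C\le Z_1+\frac12\sum_{i=1}^2\sum_s\omega(s)\,\mathbb E\,\Gamma^i_s.$$

**Proof.** Fix a seat, and fix an independent random seed for the re-solve at each public state. The agent now follows a fixed strategy. Revealing the seeds can only help the opponent. Let $z_s$ be the opponent's best-response vector at $s$ against this strategy. For $s$ in stage $h$, put
$$D_s=\max_q\big\langle z_s-\bar w_s-Z_h\,m_s(p_s),\,q\big\rangle.$$
For every $q$, equations (1) and (6) give
$$\begin{aligned}
\langle z_s,q\rangle&=\max_{y\in Y(q)}\big[A(\bar x,y)+\mathsf S\langle z_{s'},y_{s'}\rangle\big]\\
&\le\langle v,q\rangle+Z_{h+1}\,\mu_s(p_s,q)+\mathsf S\,D_{s'}\\
&\le\langle\bar w_s,q\rangle+Z_h\,\mu_s(p_s,q)+\kappa_s+\mathsf S\,D_{s'}.
\end{aligned}$$
Hence $D_s\le\kappa_s+\mathsf S\,D_{s'}$, and so $D_{s_1}\le\sum_s\omega(s)\kappa_s$. At the root, $\bar w_{s_1}=-m$ and $\|m\|_1=1$. The best-response payoff $\langle z_{s_1},\mathbf 1\rangle$ is thus at most $Z_1-1+\sum_s\omega(s)\kappa_s$. The game values for the two seats sum to zero. Averaging over seats and seeds proves the first claim.

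For the second claim, substitute $w=\bar w_s+\zeta_hm_s(p_s)$ into Lemma 3. The mass terms cancel, leaving
$$\kappa_s+\mathsf S\,U_{s'}(p_{s'},\bar w_{s'})\le V_s(p_s,q')-\langle\bar w_s,q'\rangle+\Gamma_s\le U_s(p_s,\bar w_s)+\Gamma_s.$$
Multiply by $\omega(s)$ and sum over $s$. The $U$ terms telescope:
$$\sum_s\omega(s)\kappa_s\le U_{s_1}(\mathbf 1,-m)+\sum_s\omega(s)\Gamma_s.$$
Because $z(\sigma)+m\ge0$, equation (2) gives $U_{s_1}(\mathbf 1,-m)=V_{s_1}(\mathbf 1,\mathbf 1)+1$. Average over seats and seeds again. ∎

**Lemma 5.** *Use the evaluator (5), and let $f^*$ be $\delta$-accurate. Suppose an audit of $\iota=(i,s,p,q)$ in stage $h$ returns $q'$ and has excess $\Gamma$. Then*
$$e_s\big(p,q,\hat f(\iota)\big)-\tfrac12\zeta_{h-1}\,\mu_s(p,q)\le\langle f^*(\iota)-f(\iota),\,q'-q\rangle+\Gamma.$$

**Proof.** Write $\mu=\mu_s(p,q)$ and $\mu'=\mu_s(p,q')$. Lemma 3, followed by (4) and (5), gives
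$$\begin{aligned}
e_s(p,q,\hat f)&\le V_s(p,q')-V_s(p,q)-\langle\hat f,q'-q\rangle+\zeta_h\mu'+\Gamma\\
&\le\langle f^*-f,q'-q\rangle+\delta(\mu'+\mu)-(\zeta_h+\delta)(\mu'-\mu)+\zeta_h\mu'+\Gamma\\
&=\langle f^*-f,q'-q\rangle+(\zeta_h+2\delta)\mu+\Gamma.
\end{aligned}$$
Finally, $\zeta_h+2\delta=\zeta_{h-1}/2$. ∎

**Theorem 5.** *Let $f$ be any value network with outputs bounded by $M$, and let $f^*$ be $\delta$-accurate. If $(\iota,d)$ is the result of one episode run with $f$, then*
$$C\le k_1\delta+2^HB\Big(\rho+\mathbb E\,\langle f^*(\iota)-f(\iota),d\rangle\Big).$$

**Proof.** For a state $s$ and a schedule $\alpha$ ending at $s$, let $\Gamma(s,\alpha)$ be the expected excess of the last re-solve in the chain. If $\alpha$ ends in an audit, let $\tau(s,\alpha)$ be the expectation of $\langle f^*-f,q'-q\rangle$ at that audit. Write $\alpha i$ for $\alpha$ extended by an audit of player $i$.

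Apart from the regrets, the excess (7) is a weighted sum of left-hand sides of Lemma 5. There is one term for each iteration, successor and player. Lemmas 2 and 5 therefore give
$$\Gamma(s,\alpha)\le\rho+\mathsf S\sum_{i=1}^2\big[\tau(s',\alpha i)+\Gamma(s',\alpha i)\big].$$

Multiply by $\omega(s)$ and sum over all pairs $(s,\alpha)$. Each pair that ends in an audit occurs exactly once on each side, with the same weight, so its excess cancels. Only the re-solves made in play remain on the left:
$$\sum_{i,s}\omega(s)\,\mathbb E\,\Gamma^i_s\le2^{H+1}B\rho+\sum_{(s,\alpha)\text{ ending in an audit}}\omega(s)\,\tau(s,\alpha).$$
An episode selects each such pair with probability $\omega(s)/(2^{H+1}B)$. The last sum thus equals $2^{H+1}B\,\mathbb E\langle f^*(\iota)-f(\iota),d\rangle$. Lemma 4 completes the proof. ∎

To obtain Theorem 1, apply Theorem 5 to $f_t$ conditionally on the first $t-1$ episodes, and average over $t$. The inner products sum to at most $R(T)$, and $C$ bounds the exploitability by Lemma 4. ∎

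If (4) holds only up to an additive error $\xi(\iota)$, the same proof adds the expected average of $\xi$ over the training situations to $R(T)/T$. So $f^*$ may be inaccurate on situations that training rarely visits.

## Proof of Theorem 2

A range function takes an input $(i,s,p,w)$, where $w$ lies in the box $Q=\{w:|w_j|\le2m_j\text{ for all }j\}$. We call $g^*$ *$\delta$-accurate* if its outputs are ranges and, for every input,
$$U_s(p,w+\delta m)\le V_s(p,g^*)-\langle w-\delta m,g^*\rangle.\tag{11}$$
In words, $g^*$ is an optimal range with which to play on, up to a change of $\delta$ in each hand's payoff.

To build such a function from $f^*$, run projected gradient ascent on the opponent's range with gradients $f^*(i,s,p,q^k)-w$, and output $\bar q$. Averaging (4) over the iterates and using concavity gives (11), up to the average regret of this ascent.

In this section the learner's outputs satisfy $\|g\|_\infty\le M$, and its directions satisfy $\|d\|_1\le4$. The two regret bounds in the main text hold with an extra factor of 4.

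**The evaluator.** Set $\zeta_h=4\delta(H-h)$, so that $Z_1=2H(H-1)\delta$. In situation $(i,s,p,q)$, run $K$ steps of projected gradient ascent on $Q$. The iterates are $w_l$, and the gradients are $g_l-q$, where $g_l=g(i,s,p,w_l)$. The box has diameter at most 4 and the gradients have norm at most $(M+1)\sqrt N$, so
$$\frac1K\sum_l\langle g_l-q,\,w-w_l\rangle\le\rho\quad\text{for all }w\in Q.\tag{12}$$
The evaluator returns $\hat f=\frac1K\sum_lw_l+\delta m$.

**The audit.** Given ranges $p$ and $q$ at $s$, run the solver with $w=0$ and with the opponent confined to $Y(q)$. The two roles are now symmetric. Lemma 2 and inequalities (8), (9) and (10) still hold, with $q'=q$.

By (9), $U_s(p,v)\le W$. Also $\langle v,q\rangle=r+\overline{L_k(y^k)}$. With (10), this gives
$$e_s(p,q,v)\le r+E+\Psi-V_s(p,q).$$
Exchanging roles negates both $\Psi$ and $V_s$. Adding the two inequalities and using (8),
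$$e_s(p,q,v)+e_s^\dagger(q,p,v^\dagger)\le\Gamma+\zeta_h\,\mu_s(p,q).\tag{13}$$

Let $\tilde v$ be $\hat v$ with coordinate $j$ clipped to $[-m_j,m_j]$. Clipping does not increase the loss. This follows from (2), because $|z_j|\le m_j$ and the convex function $t\mapsto(z_j-t)^++q_jt$ is minimized at $t=z_j$. Lemma 2 therefore gives
$$\mathbb E\,e_s(p,q,\tilde v)\le\mathbb E\,e_s(p,q,v)+\rho.\tag{14}$$

Put $d_l=\tilde v+\delta m-w_l$ and $g_l^*=g^*(i,s,p,w_l)$. By (11) and (2),
$$U_s(p,w_l+\delta m)\le U_s(p,\tilde v)+\langle g^*_l,d_l\rangle.$$
Adding $\langle w_l+\delta m,q\rangle-V_s(p,q)$ to both sides,
$$e_s(p,q,w_l+\delta m)\le e_s(p,q,\tilde v)+2\delta\mu_s(p,q)+\langle g_l^*-q,d_l\rangle.$$
Now average over $l$. Convexity of the loss, and (12) with $w=\tilde v+\delta m\in Q$, give
$$e_s(p,q,\hat f)\le e_s(p,q,\tilde v)+2\delta\mu_s(p,q)+\rho+\frac1K\sum_l\langle g_l^*-g_l,d_l\rangle.\tag{15}$$

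Let $\tau$ be the expectation of the last term. Combine (13) with (14) and (15) for both players, and use $\zeta_{h-1}=\zeta_h+4\delta$. The result is
$$e_s(p,q,\hat f)+e_s^\dagger(q,p,\hat f^\dagger)-\zeta_{h-1}\,\mu_s(p,q)\le\mathbb E\,\Gamma+\tau+\tau^\dagger+4\rho.\tag{16}$$

**Training.** A schedule now names only a seat and the number of stages played before the audits begin. There are at most $2H$ schedules for each state. An episode draws $s$ as before. It then selects each pair consisting of an audit-ending schedule and a player with probability $1/(4H)$. For a uniformly random $l$, it gives the learner that player's input $(i,s,p,w_l)$ and the direction $d_l$. If no pair is selected, then $d=0$.

Substitute (16) into (7), and sum over states and schedules as in Theorem 5. The excesses of the audits cancel, leaving
$$\sum_{i,s}\omega(s)\,\mathbb E\,\Gamma^i_s\le10HB\rho+4HB\,\mathbb E\langle g^*-g,d\rangle.$$
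Lemma 4 and the regret bound complete the proof. An additive error in (11) enters in the same way as $\xi$ did above. ∎

## Proof of Theorem 3

Draw a uniformly random seat, and draw $s$ with probability $\omega(s)/B$. Run the agent's re-solves along the path to $s$, and output
$$Z_1-1+B\hat\kappa,$$
where $\hat\kappa$ is the estimated shortfall at $s$.

The quantity $\hat\kappa$ is the maximum over $Y$ of an unbiased estimate of $\overline{L_k}$. Jensen's inequality and Lemma 2 give $\mathbb E\kappa\le\mathbb E\hat\kappa\le\mathbb E\kappa+\rho$. The mean of the output thus lies in $[C,\,C+B\rho]$. Moreover $0\le\hat\kappa\le NG$, which bounds the length of the interval.

By Lemma 4, $C$ is at least the exploitability for any evaluator. The proofs of Theorems 1 and 2 bound the expectation of $C$ itself. ∎

## Proof of Theorem 4

**(a)** Draw $\chi\in\{-1,1\}^n$ and $c\in\{0,1\}$ uniformly. Player 1 has one hand, and player 2 has $n$ equally likely hands.

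In stage 1, player 1 either stops and pays $1/(16n)$, or continues. Player 2 then either quits for payoff 0 or enters stage 2. There player 1 names an index $a$, and pays $\chi_j/n-\frac14\mathbf 1[j=a]$ to hand $j$. If $c=1$, player 1 has one extra action, which pays 0. Targets are computed with ties broken toward the lowest index, and with the extra action last.

Without the extra action, the value of stage 2 is
$$V(p,q)=\frac{p}{n^2}\Big(\langle\chi,q\rangle-\frac n4\|q\|_\infty\Big).$$
With it, the value is $\min\{V,0\}$. If $q=0$, or if the expression in parentheses is negative, the targets are the same for both values of $c$. For each fixed $q\ne0$, Hoeffding's inequality shows that the expression is nonnegative with probability at most $e^{-n/32}$. The probability that fewer than $3n/8$ entries of $\chi$ are positive has the same bound.

Hence, with probability at least $1-(T+1)e^{-n/32}$, no target depends on $c$ and at least $3n/8$ entries are positive. On this event, player 1 continues with the same probability $\lambda$ in both games.

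If $c=0$, player 2 earns at least $1/(8n)$ after a continuation, by entering with exactly the positive hands. Seat 1 is then exploitable by at least $\lambda/(16n)$. If $c=1$, the game has value 0, and seat 1 is exploitable by at least $(1-\lambda)/(16n)$. Averaging over $c$ and over seats gives the bound.

**(b)** Player 1 has one hand. Player 2 has two equally likely hands and never acts. A pair lists the payoffs to these two hands. The regression is on expected payoffs, with ranges normalized.

In stage 1, player 1 either stops and pays $1/4$, or continues. A fair public coin then selects state $s_L$ or $s_R$. At $s_R$ the game ends with payoffs $(0,0)$. At $s_L$, player 1 either pays $(1,-1)$ or moves to stage 3, where the game ends with payoffs $(-1+\delta,1)$. The first option is optimal, and the game has value 0.

Let $f_\theta$ be an exact value function with three changes:

- In stage 3 it predicts $(-1,1-\delta)$.
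- At $s_L$ it adds $\theta(-1,1)$.
- At $s_R$ it adds $\theta(1,1)$.

In each case player 1's value is determined by the zero-sum condition. The function $f_0$ is $\delta$-accurate.

Self-play with exploration visits $s_L$ and $s_R$ equally often, with player 2's range uniform. For every $\theta$, the lookahead at $s_L$ strictly prefers stage 3, so the target there is $(-1,1-\delta)$. The residuals that depend on $\theta$ are, up to sign, $2-\theta$ and $2-\delta-\theta$ at $s_L$, and three copies of $\theta$ at $s_R$.

The squared loss has the unique minimizer $\theta=(4-\delta)/5$. The Huber loss with threshold 1 has the unique minimizer $\theta=2/3$. In both cases the agent believes that continuing costs $\theta/2\ge1/3$, so it stops. Seat 1 is exploitable by $1/4$, and seat 2 by 0.

**(c)** Player 1 makes one public binary choice in each of $H$ stages. It wins 1 at a single uniformly random leaf, and 0 at every other leaf. Then $B=2^H-1$, and we let $\mathcal F$ consist of the $2^H$ exact value functions.

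Until the agent inspects the last-stage state above the winning leaf, all the games it has not ruled out look identical. There are $2^{H-1}$ last-stage states. An agent that inspects at most $B/4$ states, including those it reaches in play, therefore wins with probability at most $1/2$. Averaging over seats gives $1/4$. ∎

## Pseudocode

The procedure below trains a value network. `RESOLVE` uses the evaluator and margins of equation (5), and stores its iterates.

```
RANGE-MATCHING(learner, T)
  for t = 1, ..., T
    f_t ← the learner's current network
    draw a public state s_h with probability ω(s_h)/B; let s_1, ..., s_h be its path
    select each audit-ending schedule of length h with probability 2^-(H+1)
    if none is selected: give the learner a zero direction and start the next episode
    let the schedule have seat i, j played stages, and audited players i_(j+1), ..., i_h

    p ← all ones;  w ← -m(s_1, p)
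    for a = 1, ..., j                              # re-solve as in play
      R ← RESOLVE(i, s_a, p, w + ζ_a m(s_a, p))
      p, w ← R's average range and promise at s_(a+1)

    for a = j+1, ..., h                            # audit
      choose an iteration k of R uniformly at random
      p, q ← ranges at s_a of player i_a and the other player in iteration k
      w ← f_t(i_a, s_a, p, q) + (ζ_a + δ) m(s_a, p)
      R ← RESOLVE(i_a, s_a, p, w)

    q' ← the opponent's average range at the root of R
    give the learner the situation (i_h, s_h, p, q) and the direction q' - q
  return f_t for a uniformly random t
```
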